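# Diffusion Priors Meet Independent Actions: Nearly Linear Regret Despite Perfect Pre-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion Thompson sampling (dTS) pre-trains a diffusion model on individual action parameters and then lets all $K$ actions share one latent chain. We study its Bayes regret when rewards are linear-Gaussian and the action parameters are independent Gaussian draws. Let $\tau^2$ be the largest variance of that Gaussian and $\sigma_1^2$ the variance of the last denoising step.

For a perfectly pre-trained linear diffusion with exact sampling in dimension $d\ge3$, we determine the exponent of the worst-case regret over context processes. It tends to $\max\{1/2,\,1-\sigma_1^2/\tau^2\}$ as $K$ grows. Above $1/2$, it is approached by i.i.d. contexts whose distribution does not depend on the horizon. For $d\ge3$, we prove similar lower bounds for every depth and all Lipschitz link functions, under both exact and closed-form sampling. On the positive side, exact sampling with a centered Gaussian prior keeps $\sqrt n$ regret, up to polylogarithmic factors, whenever the true prior is a centered Gaussian with at most twice the modeled covariance.

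## 1 Introduction

Aouali [3] proposed dTS for contextual bandits with many actions. Its prior runs one reverse diffusion chain and branches into $K$ action parameters at the last step. When this prior is correct and the model is linear-Gaussian, exact dTS has $\tilde{\mathcal O}(\sqrt n)$ Bayes regret. In applications, however, the chain is fitted to a pool of action parameters. Fitting determines the law of one action and carries no information about how actions depend on each other. The experiments in [3] include actions sampled from the pre-training distribution, and guarantees under misspecification are left open there.

We ask how far the $\sqrt n$ guarantee extends in this direction. We take the actions to be independent Gaussian draws, with linear-Gaussian rewards, and prove the following.

- For perfect pre-training, linear links, exact sampling and $d\ge3$, we find the exact worst-case regret exponent for every $K\ge2$ (Theorem 1).
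- For $d\ge3$, no choice of depth or Lipschitz links lets exact dTS avoid regret $n^{1-2\sigma_1^2/\tau^2-\varepsilon}$ under suitable i.i.d. contexts. The closed-form sampler of [3] obeys the same lower bound when the links are 1-Lipschitz (Theorem 2).
- For any pair of nondegenerate centered Gaussian priors, one true and one modeled, we bound the regret of exact sampling through a single calibration ratio (Theorem 3).

For example, take $\mathcal N(0,I_3)$ data, the exact denoiser, and the noise schedule of Ho et al. [6], where $\sigma_1^2=10^{-4}$. For each of the two samplers there is a fixed context distribution under which the Bayes regret exceeds $n^{0.999}$ for all large $n$.

The closest lower bound is due to Hamidi and Bayati [5]. They show that misspecified linear Thompson sampling can have linear regret up to a horizon exponential in the dimension. Our main results hold in a fixed dimension at all large horizons, allow every action to have the correct marginal prior, and identify the exponent. Appendix A discusses further related work.

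## 2 Setting

In round $t\in[n]$, the agent sees a context $X_t\in\mathbb R^d$, picks $A_t\in[K]$ with $K\ge2$, and observes
$$Y_t=X_t^\top\theta_{A_t}+\xi_t,$$
where the $\xi_t\sim\mathcal N(0,\sigma^2)$ are independent. The history is $H_t=(X_i,A_i,Y_i)_{i<t}$. A context process is *admissible* if $\|X_t\|\le1$ and $X_t$ is a function of $H_t$ and independent randomness. The Bayes regret is
$$\mathcal{BR}(n)=\mathbb E\sum_{t=1}^n\Delta_t,\qquad \Delta_t=\max_aX_t^\top\theta_a-X_t^\top\theta_{A_t},$$
where $\theta=(\theta_a)_{a\in[K]}$ follows the *true* prior.

The agent *models* $\theta$ by the diffusion prior of [3], with all $\sigma_\ell>0$:
$$\psi_L\sim\mathcal N(0,\sigma_{L+1}^2I),\qquad \psi_{\ell-1}\mid\psi_\ell\sim\mathcal N(f_\ell(\psi_\ell),\sigma_\ell^2I),\qquad \theta_a\mid\psi_1\overset{\rm iid}{\sim}\mathcal N(f_1(\psi_1),\sigma_1^2I).\tag{1}$$
We call $\mu=f_1(\psi_1)$ the *center*. We use three assumptions.

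**(A1) Independent actions.** The true $\theta_a$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The largest eigenvalue of $\Sigma$ is $\tau^2$.

**(A2) Lipschitz links.** Every $f_\ell$ is Lipschitz. We set $\Lambda=\max_{\ell\le L}\prod_{i\le\ell}\mathrm{Lip}(f_i)$.

**(A3) Perfect linear pre-training.** The links are linear, so that $\mu\sim\mathcal N(0,\Omega)$ under (1). Moreover $\Omega\ne0$ and $\sigma_1^2I+\Omega=\Sigma$.

Under (A1) and (A3), the model gives each action exactly its true law.

## 3 Diffusion Thompson sampling

Rescaling parameters and rewards by $1/\sigma$ preserves Lipschitz constants and variance ratios. We therefore take $\sigma=1$ in this section and in all proofs. Dropping the round index, define
$$G_a=\sum_{i<t:A_i=a}X_iX_i^\top,\qquad \hat\Sigma_a=(\sigma_1^{-2}I+G_a)^{-1},\qquad \hat\theta_a=\hat\Sigma_a\sum_{i<t:A_i=a}X_iY_i,$$
$$\bar G=\sum_a\big(\sigma_1^{-2}I-\sigma_1^{-4}\hat\Sigma_a\big),\qquad \bar B=\sigma_1^{-2}\sum_a\hat\theta_a .$$
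Note that $0\preceq\bar G\preceq K\sigma_1^{-2}I$. In each round, dTS draws a center $\mu$ from a law $\mathcal M(\bar G,\bar B)$ and independent $g_a\sim\mathcal N(0,I)$. It sets
$$\tilde\theta_a=\hat\theta_a+\sigma_1^{-2}\hat\Sigma_a\mu+\hat\Sigma_a^{1/2}g_a\tag{2}$$
and takes $A_t=\arg\max_aX_t^\top\tilde\theta_a$. There are two versions of $\mathcal M$.

**Exact sampler.** If $p$ is the law of $\mu$ under (1), integrating out the $\theta_a$ gives the posterior
$$\mathcal M(d\mu)\propto\exp\big(-\tfrac12\mu^\top\bar G\mu+\bar B^\top\mu\big)\,p(d\mu).\tag{3}$$

**Closed-form sampler** [3, Section 3.2]. Starting from $\bar G_1=\bar G$ and $\bar B_1=\bar B$, compute
$$\bar\Sigma_\ell=(\sigma_{\ell+1}^{-2}I+\bar G_\ell)^{-1},\qquad \bar G_{\ell+1}=\sigma_{\ell+1}^{-2}I-\sigma_{\ell+1}^{-4}\bar\Sigma_\ell,\qquad \bar B_{\ell+1}=\sigma_{\ell+1}^{-2}\bar\Sigma_\ell\bar B_\ell .$$
With $f_{L+1}=0$ and independent standard Gaussian vectors $\omega_\ell$, draw
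$$\psi_\ell=\bar\Sigma_\ell\big(\sigma_{\ell+1}^{-2}f_{\ell+1}(\psi_{\ell+1})+\bar B_\ell\big)+\bar\Sigma_\ell^{1/2}\omega_\ell,\qquad \ell=L,\dots,1,\tag{4}$$
and return $\mu=f_1(\psi_1)$.

## 4 Theoretical results

**The exact exponent.** Let $\rho=1-\sigma_1^2/\tau^2$. Under (A3), this is the modeled correlation between two actions along the top eigenvector of $\Sigma$. Define
$$\lambda_K=\frac1{1-\rho}-\frac{\rho}{(1+(K-2)\rho)\,(1+(K-1)\rho)} .$$

**Theorem 1.** *Assume (A1) and (A3), and run dTS with the exact sampler.*

*(a) There is a constant $C$, depending on the instance, such that for all admissible context processes and all $n\ge3$,*
$$\mathcal{BR}(n)\le C(\log n)^{2dK+5}\,n^{\max\{1/2,\;1-1/\lambda_K\}} .$$

*(b) Let $d\ge3$ and $\varepsilon>0$. There is a distribution on at most $dK$ unit vectors such that, with i.i.d. contexts from it, $\mathcal{BR}(n)\ge n^{1-1/\lambda_K-\varepsilon}$ for all large $n$.*

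*(c) For $d\ge3$, with the supremum over admissible context processes,*
$$\lim_{n\to\infty}\frac{\log\sup\mathcal{BR}(n)}{\log n}=\max\Big\{\frac12,\;1-\frac1{\lambda_K}\Big\}.$$

The number $\lambda_K$ has a direct meaning. Let the model predict one action from the other $K-1$, along the top eigenvector. Then $\lambda_K$ is the true mean squared error of this prediction divided by the variance that the model reports. The depth $L$ plays no role.

**Non-linear diffusion.** The next result makes no assumption on how the links were trained.

**Theorem 2.** *Assume (A1), (A2) and $d\ge3$. Let*
$$v=\sigma_1^2\Big(1+\frac1{K-1}\Big)\ \text{ for the exact sampler},\qquad v=\sigma_1^2\Big(1+\frac{\Lambda^2}{K-1}\Big)\ \text{ for the closed-form sampler}.$$
*For either sampler and every $\varepsilon>0$, there is a distribution on at most $dK$ unit vectors such that, with i.i.d. contexts from it, $\mathcal{BR}(n)\ge n^{1-v/\tau^2-\varepsilon}$ for all large $n$.*

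Regret is nonnegative, so the same bound holds for any true prior whose density is at least a constant multiple of the one in (A1).

**A robustness guarantee.** Let $P\succ0$ and $Q\succ0$ be the true and modeled covariances of $\theta\in\mathbb R^{dK}$. Define the *calibration ratio* $\lambda(P,Q)$ as the smallest $\lambda\ge1$ such that
$$\|Q^{-1}w\|_P^2+\|w\|_G^2\le\lambda\,\phi^\top w,\qquad w=(Q^{-1}+G)^{-1}\phi,\tag{5}$$
for all $G=\mathrm{diag}(G_1,\dots,G_K)\succeq0$ and all $\phi$ supported on the block of a single action. Here $\|w\|_M^2=w^\top Mw$. For a fixed design with Gram matrix $G$, the left side of (5) is the true mean squared error of the model's estimate of $\phi^\top\theta$, and $\phi^\top w$ is the model's posterior variance. If $P\preceq kQ$ with $k\ge1$, then $\lambda(P,Q)\le k$.

**Theorem 3.** *Let $\theta\sim\mathcal N(0,P)$ and run exact Thompson sampling with prior $\mathcal N(0,Q)$. There is $C=C(P,Q,\sigma)$ such that for all admissible context processes and all $n\ge3$,*
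$$\mathcal{BR}(n)\le C(\log n)^{2dK+5}\,n^{\max\{1/2,\;1-1/\lambda(P,Q)\}} .$$
*In particular, the exponent is $1/2$ whenever $P\preceq2Q$.*

**Finite horizons.** The lower bounds above use parameters of size $\sqrt{\log n}$. When $\sigma_1$ is small, the failure also occurs for parameters of ordinary size.

**Proposition 4.** *Assume (A1) and (A3) with $K=d=2$ and $\Sigma=\tau^2I$, and use the exact sampler. There are universal constants $c,C>0$ such that the following holds whenever*
$$C\max\{1,\sigma^2/\sigma_1^2\}\le n\le\exp(c\tau^2/\sigma_1^2).$$
*Under a non-adaptive random sequence of unit contexts, the expected regret is at least $\tau n/10$ for every $\theta$ in a subset of $\{\|\theta\|\le4\tau\}$ with prior probability at least $c$.*

**Technical contributions.** The usual self-normalized bound [1] adds a term of order $dK\log n$ to squared standardized errors. Thompson sampling exponentiates these errors, so that term would change the regret exponent. We avoid it through an exact exponential moment, computed by passing to a much wider prior. A quadratic inequality then identifies the worst design among all block-diagonal Gram matrices. For the lower bound, we build a fixed context distribution under which dTS learns every coordinate except one coordinate of one action, and then stays in that state.

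**Limitations.** We treat Gaussian rewards only. The context distributions are constructed for the purpose. The horizon at which Theorems 1(b) and 2 take effect can be very large, and the power of the logarithm in Theorem 3 grows with $dK$. We have no matching upper bound for non-linear links or for the closed-form sampler. The theorem in [3] assumes that (1) is the true joint prior, so our results do not contradict it.

### 4.1 Discussion

**How much variance the last layer needs.** Consider exact dTS under (A1) with $d\ge3$. By Theorem 2, a $\tilde{\mathcal O}(\sqrt n)$ guarantee for all contexts requires
$$\sigma_1^2\ge\frac{K-1}{2K}\,\tau^2,$$
whatever Lipschitz links are used. For linear links, $\sigma_1^2\ge\tau^2/2$ suffices by Theorem 3, because $P\preceq\tau^2I$ and $Q\succeq\sigma_1^2I$. For large $K$, about half of the variance must therefore be left to the last step. A small $\sigma_1$, which [3] identifies as the favorable regime when (1) is correct, drives the exponent toward $1$ when the actions are independent.

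**Two actions.** For $K=2$, the exponent in Theorem 1(c) is $\max\{1/2,\,2\rho^2/(1+\rho^2)\}$. The transition is at $\rho=1/\sqrt3$.

**One chain per action.** Under (A1) and (A3), the same pre-trained model can be used with an independent chain for each action. Then $Q=P$, and the exponent in Theorem 3 is $1/2$. The loss in Theorem 1 is thus caused entirely by sharing the chain.

## 5 Conclusion

A perfectly fitted diffusion model does not ensure $\sqrt n$ regret for dTS. For independent Gaussian actions and exact linear dTS in dimension at least three, the worst-case exponent depends only on $K$ and $\sigma_1^2/\tau^2$. Lipschitz non-linear links do not remove the obstruction. Matching upper bounds for those links, and exact exponents for context distributions with a density, remain open.

# Supplementary materials

**Notation.** $\bar\Phi$ is the standard normal upper tail, and $m=K-1$. The constant $C$ may change from line to line and never depends on $n$. We use Gaussian concentration in the following form: if $F$ is $k$-Lipschitz and $g$ is standard Gaussian, then $\mathbb P(F(g)>\mathbb EF(g)+z)\le e^{-z^2/(2k^2)}$.

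## A Extended related work

**Correct priors.** Bayes regret bounds for Gaussian and hierarchical priors appear in [12, 8, 3], and Zhu et al. [14] sharpen their dependence on the prior's scale. Kveton et al. [9] prove consistency of a diffusion posterior sampler when the information grows in every direction. In our construction, one direction receives no information.

**Misspecified priors.** Russo and Van Roy [12] transfer regret bounds between priors with a bounded density ratio. That ratio is unbounded under (A1) and (A3). Simchowitz et al. [13] bound the loss by roughly $n^2$ times the total variation distance, which is aimed at short horizons. Liu and Li [10] obtain the rate $\sqrt{n/p}$ for two actions and two models, where $p$ is the prior mass of the true model. Our Lemma 6 has a similar form. Hamidi and Bayati [5] also treat unmodeled prior correlation, at horizons up to $e^{\Omega(d)}$.

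**Under-exploration.** The mechanism in our lower bounds is a rare event after which a good action is never retried. This idea is well established. It yields polynomial regret for certain priors on an unknown noise variance [7] and under a misspecified noise variance [4], and linear regret under approximate inference [11]. Here the likelihood and all marginal priors can be correct, and inference can be exact.

## B Upper bound proofs

### B.1 Sketch of the proof

Let $D=dK$ and $\lambda=\lambda(P,Q)$. Let $\phi_{t,a}\in\mathbb R^D$ equal $X_t$ in block $a$ and zero elsewhere. Define
$$G_t=\sum_{i<t}\phi_{i,A_i}\phi_{i,A_i}^\top,\qquad \eta_t=\sum_{i<t}\phi_{i,A_i}\xi_i,\qquad S_t=(Q^{-1}+G_t)^{-1}.$$
The model's posterior is $\mathcal N(\bar\theta_t,S_t)$, where
$$\theta-\bar\theta_t=S_t(Q^{-1}\theta-\eta_t).\tag{6}$$
Put $s_{t,a}=\|\phi_{t,a}\|_{S_t}$. With $0/0=0$, define the standardized errors
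$$Z_t=\max_a\frac{|\phi_{t,a}^\top(\theta-\bar\theta_t)|}{s_{t,a}},\qquad Z=\max_{t\le n}Z_t .$$
We first show that adaptivity barely affects the tail of $Z$.

**Lemma 5.** *There is an event $\mathcal G$ of probability $1-O(n^{-2})$ on which $Z\le C\sqrt{\log n}$, and*
$$\mathbb E\big[e^{Z^2/(2\lambda)}\mathbf 1_{\mathcal G}\big]\le C(\log n)^{2D+3}.$$

Next we bound the realized regret in terms of $Z$.

**Lemma 6.** *On $\mathcal G$, outside a further event of probability $O(n^{-2})$,*
$$\sum_{t\le n}\Delta_t\le C(\log n)^2\min\big\{n,\ \sqrt n\,e^{Z^2/4}\big\}.$$

Finally we bound the calibration ratio of a perfectly pre-trained model.

**Lemma 7.** *Under (A1) and (A3), $\lambda(P,Q)\le\lambda_K$.*

### B.2 Proof of Lemma 5

Set $\gamma=(\log n)^{-2}$ and
$$V_t=G_t+\gamma P^{-1},\qquad y_t=\gamma P^{-1}\theta-\eta_t,\qquad R_t^2=\|\theta\|_{P^{-1}}^2+\|y_t\|_{V_t^{-1}}^2 .$$

**(I) Reduction to $R_t$.** Let $w=S_t\phi_{t,a}$. By (6),
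$$\phi_{t,a}^\top(\theta-\bar\theta_t)=\big((Q^{-1}-\gamma P^{-1})w\big)^\top\theta+w^\top y_t .$$
By Cauchy–Schwarz and (5), the square of this quantity is at most
$$R_t^2\Big(\|(Q^{-1}-\gamma P^{-1})w\|_P^2+\|w\|_{V_t}^2\Big)\le R_t^2\big(\lambda s_{t,a}^2+C\gamma\|w\|^2\big).$$
Since $s_{t,a}^2\ge\|w\|_{Q^{-1}}^2$, we obtain
$$Z_t^2\le(\lambda+C\gamma)R_t^2.\tag{7}$$

**(II) An exact moment.** Let $\mathbb P'$ be the law of the same interaction when the true prior is $\mathcal N(0,P/\gamma)$. Then
$$\frac{d\mathbb P'}{d\mathbb P}=\gamma^{D/2}\exp\Big(\frac{1-\gamma}2\|\theta\|_{P^{-1}}^2\Big).$$
Under $\mathbb P'$, the true posterior given $H_t$ is Gaussian with precision $V_t$, and $\theta$ minus its posterior mean equals $V_t^{-1}y_t$. Hence, for every stopping time $T\le n$ of the history, $\|y_T\|^2_{V_T^{-1}}$ is $\chi^2_D$ under $\mathbb P'$. Therefore
$$\mathbb E\,e^{(1-\gamma)R_T^2/2}=\gamma^{-D/2}\,\mathbb E'\exp\Big(\frac{1-\gamma}2\|y_T\|^2_{V_T^{-1}}\Big)=\gamma^{-D}.\tag{8}$$

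**(III) Uniformity in time.** Let $T_0=1$, and let $T_{j+1}$ be the first $t>T_j$ with $V_t\not\preceq(1+\gamma)V_{T_j}$. Each such step multiplies $\det V_t$ by at least $1+\gamma$. Also $\log(\det V_n/\det V_1)\le C\log n$. So at most $C(\log n)^3$ of the $T_j$ lie in $[n]$. For $R=\max_jR_{T_j\wedge n}$, (8) gives
$$\mathbb E\,e^{(1-\gamma)R^2/2}\le C(\log n)^{2D+3}.\tag{9}$$
By Markov's inequality, $R^2\le6\log n$ with probability $1-O(n^{-2})$.

Fix $i\le n$. Each coordinate $M_t$ of $V_i^{-1/2}(\eta_t-\eta_i)$, for $t\ge i$, is a martingale with conditionally Gaussian increments. Its predictable variation $\langle M\rangle_t$ is at most $\gamma$ while $V_t\preceq(1+\gamma)V_i$. The exponential supermartingale gives
$$\mathbb P\big(\exists t:\ |M_t|\ge\sqrt{6\gamma\log n},\ \langle M\rangle_t\le\gamma\big)\le2n^{-3}.$$
Take a union bound over $i$ and the coordinates, and use $V_t^{-1}\preceq V_i^{-1}$. With probability $1-O(n^{-2})$,
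$$\max_{t\le n}R_t\le R+\sqrt{6D/\log n}.$$

Let $\mathcal G$ be the event that this holds and $R^2\le6\log n$. On $\mathcal G$, (7) gives $Z^2/\lambda\le(1-\gamma)R^2+C$. Together with (9), this proves the lemma. ∎

### B.3 Proof of Lemma 6

We apply the saturation argument of Agrawal and Goyal [2] to squared regret. Write the posterior sample as $\tilde\theta_t=\bar\theta_t+S_t^{1/2}g_t$, and let $\mathcal F_t=\sigma(\theta,H_t,X_t)$.

Let $z_0=C\sqrt{\log n}$ bound $Z$ on $\mathcal G$. Choose $z_1=O(\sqrt{\log n})$ such that
$$\mathbb P(\|g_t\|>z_1)\le\min\{n^{-3},\bar\Phi(z_0)/2\},$$
and put $z=z_0+z_1$. If $Z_t\le z_0$ and $\|g_t\|\le z_1$, then
$$|\phi_{t,a}^\top(\tilde\theta_t-\theta)|\le zs_{t,a}\quad\text{for all }a.\tag{10}$$

Let $U_t$ be the set of actions $a$ whose gap in round $t$ is at most $zs_{t,a}$. It contains the optimal action. Let $\underline s_t=\min_{a\in U_t}s_{t,a}$. Under (10), comparing $A_t$ with the minimizer gives
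$$\Delta_t\le2z\underline s_t+zs_{t,A_t}.\tag{11}$$

Given $\mathcal F_t$, the sampled mean reward of the optimal action is at least its true mean with probability at least $\bar\Phi(Z_t)$. If this happens and (10) holds, then $A_t\in U_t$. Thus, on $\{Z_t\le z_0\}$,
$$\mathbb E[s_{t,A_t}^2\mid\mathcal F_t]\ge\tfrac12\bar\Phi(Z_t)\,\underline s_t^2.\tag{12}$$

Let $q=\|Q\|$, so that $s_{t,a}^2\le q$. The elliptical potential argument gives
$$\sum_ts_{t,A_t}^2\le(1+q)\sum_t\log(1+s_{t,A_t}^2)=(1+q)\log\det(I+QG_{n+1})\le C\log n .$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
$$\exp\Big(q^{-1}\sum_{i\le t}\big(\tfrac12\mathbb E[s_{i,A_i}^2\mid\mathcal F_i]-s_{i,A_i}^2\big)\Big)$$
is a supermartingale. Hence $\sum_t\mathbb E[s_{t,A_t}^2\mid\mathcal F_t]\le C\log n$ with probability at least $1-n^{-2}$.

Suppose this bound holds, $\mathcal G$ occurs, and all $\|g_t\|\le z_1$. Then (11) and (12) give
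$$\sum_t\Delta_t^2\le\frac{C(\log n)^2}{\bar\Phi(Z)}\le C(\log n)^{5/2}e^{Z^2/2}.$$
Cauchy–Schwarz yields the second bound in the minimum. The first follows from (11), which gives $\Delta_t\le3z\sqrt q$. ∎

### B.4 Proof of Lemma 7

Set
$$\alpha=\frac{\rho}{1+(m-1)\rho},\qquad s=1-m\alpha\rho=(1-\rho)(1+\alpha).$$
Using $1-m\alpha=(1-\rho)\alpha/\rho$, we find
$$\lambda_K=\frac1{1-\rho}-\frac{\alpha^2}{\rho(1+\alpha)}=\frac{1+m\alpha^2}{s}\ \ge1.\tag{13}$$
Put $\nu=\lambda_K+2\alpha/\rho$. By (13), $\nu\ge1/(1-\rho)$.

**(I) One coordinate.** Let $M_{\rho'}=(1-\rho')I_K+\rho'\mathbf 1\mathbf 1^\top$. We claim that for all $\rho'\in[0,\rho]$ and $u\in\mathbb R^K$,
$$\|u\|^2\le\lambda_Ku_1(M_{\rho'}u)_1+\nu\sum_{b\ge2}u_b(M_{\rho'}u)_b.\tag{14}$$
The right side is affine in $\rho'$, and the case $\rho'=0$ holds because $\lambda_K,\nu\ge1$. It remains to treat $\rho'=\rho$.

The vector $u^*=(1,-\alpha,\dots,-\alpha)$ satisfies $M_\rho u^*=(s,0,\dots,0)$. Write $u=tu^*+y$ with $y_1=0$, and let $Y=\sum_by_b$. The left side of (14) is
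$$t^2(1+m\alpha^2)-2\alpha tY+\|y\|^2 .$$
The right side is
$$\nu\,(st^2+y^\top M_\rho y)-(\nu-\lambda_K)\,t\,(st+\rho Y)=\lambda_Kst^2-2\alpha tY+\nu\,y^\top M_\rho y .$$
By (13), the right side exceeds the left by $\nu\,y^\top M_\rho y-\|y\|^2\ge(\nu(1-\rho)-1)\|y\|^2\ge0$.

**(II) All designs.** Work in an eigenbasis of $\Sigma$, with eigenvalues $\tau_j^2$. Both $P$ and $Q$ decouple across coordinates. In coordinate $j$ they equal $\tau_j^2I_K$ and $\tau_j^2M_{\rho_j}$, where $\rho_j=1-\sigma_1^2/\tau_j^2\in[0,\rho]$.

By symmetry, let $\phi$ in (5) be supported on block $1$. Put $u=Q^{-1}w$. Multiplying (14) by $\tau_j^2$ and summing over coordinates gives
$$\|u\|_P^2\le\lambda_Ku_1^\top w_1+\nu\sum_{b\ge2}u_b^\top w_b ,$$
where subscripts now denote blocks. Since $u+Gw=\phi$, we have $u_b=-G_bw_b$ for $b\ge2$. Hence
$$\|u\|_P^2+\|w\|_G^2\le\lambda_Ku_1^\top w_1+\|w_1\|_{G_1}^2-(\nu-1)\sum_{b\ge2}\|w_b\|_{G_b}^2\le\lambda_K(u_1+G_1w_1)^\top w_1 .$$
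The last expression equals $\lambda_K\phi^\top w$. ∎

### B.5 Proof of Theorems 3 and 1(a)

The regret is always at most $2n\|\theta\|$. By Cauchy–Schwarz, the exceptional events in Lemmas 5 and 6 contribute $O(1)$.

If $\lambda\le2$, then $\sqrt n\,e^{Z^2/4}\le\sqrt n\,e^{Z^2/(2\lambda)}$. If $\lambda>2$, then
$$\min\{n,\sqrt n\,e^{Z^2/4}\}\le n^{1-2/\lambda}\big(\sqrt n\,e^{Z^2/4}\big)^{2/\lambda}=n^{1-1/\lambda}e^{Z^2/(2\lambda)} .$$
In both cases, Lemmas 5 and 6 give Theorem 3. Under (A3), exact dTS is Thompson sampling with a nondegenerate centered Gaussian prior. Lemma 7 then gives Theorem 1(a). ∎

## C Lower bound proofs

### C.1 Sketch of the proof

Let $e_1$ be a unit top eigenvector of $\Sigma$, and put $r=\sqrt{2\log n}$. We drive dTS to a state in which it has learned everything except $e_1^\top\theta_1$. Its samples of that coordinate then stay below the true value for $n$ rounds.

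The argument uses two properties of the center $\mu\sim\mathcal M(\bar G,\bar B)$. In both, $\bar G$ ranges over $0\preceq\bar G\preceq K\sigma_1^{-2}I$.

**(S1)** There is $C_0$ such that $\mathbb P\big(\|\mu\|>C_0(1+\|\bar B\|+z)\big)\le e^{-z^2}$ for all $\bar G$, $\bar B$ and $z\ge0$.

**(S2)** There are $\beta'\le0<\beta_0$ and $\zeta>0$ such that, for an independent $g\sim\mathcal N(0,1)$,
$$\mathbb P(e_1^\top\mu+\sigma_1g>\beta_0r)=o(1/n)$$
uniformly over
$$\big\|\bar G-\sigma_1^{-2}(KI-e_1e_1^\top)\big\|\le\zeta,\qquad\big\|\bar B-\sigma_1^{-2}m\beta're_1\big\|\le\zeta r .$$

**Lemma 8.** *Assume (A1), $d\ge3$, (S1) and (S2). For every $\varepsilon>0$, there is a distribution on at most $dK$ unit vectors such that, with i.i.d. contexts from it,*
$$\mathcal{BR}(n)\ge n^{1-(\beta_0^2+m\beta'^2)/\tau^2-\varepsilon}\quad\text{for all large }n.$$

Theorems 1(b) and 2 follow by checking (S1) and (S2) for each sampler.

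### C.2 Proof of Lemma 8

**(I) Contexts.** Let $E=e_1^\perp$. Since $\dim E\ge2$, it contains distinct unit vectors $u_1,\dots,u_K$. For each $a$, choose a basis $\mathcal U_a\ni u_a$ of $E$ consisting of unit vectors close to $u_a$. If they are close enough, there is $\kappa>0$ with
$$u^\top(u_a-u_b)\ge5\kappa\qquad\text{for all }u\in\mathcal U_a,\ b\ne a.\tag{15}$$

Fix $\beta\in(\beta_0,\beta_0+1)$, and set
$$\bar\beta=\frac{\beta_0+\beta}2,\qquad y=\frac{u_2^\top(u_2-u_1)}{\bar\beta-\beta'}>0 .$$
We will choose small $\delta,h\in(0,1)$ and then a large integer $J$, all independent of $n$. Constants $C$ do not depend on $\delta$, $h$ or $J$. All estimates are for $n$ large in terms of these parameters.

The context distribution is uniform on the normalizations of the following $dK$ vectors. Each vector has a *label*, which is the action we want dTS to take.

| Type | Vector | Label |
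|---|---|---|
| anchor | $u\in\mathcal U_a$, $a\in[K]$ | $a$ |
| probe | $u_a+\delta he_1$, $a\ge2$ | $a$ |
| trap | $x_*=u_2+yhe_1$ | $2$ |

Normalization does not affect comparisons between actions. Define
$$\vartheta_1=hu_1+\beta e_1,\qquad\vartheta_a=hu_a+\beta'e_1\quad(a\ge2).$$
For these parameters the label of the trap is suboptimal, because
$$x_*^\top(\vartheta_1-\vartheta_2)=hy(\beta-\bar\beta)>0.\tag{16}$$

**(II) An event for the environment.** Let $N=J(dK-1)$. Let $\mathcal E$ be the intersection of three independent events.

1. $\|\theta_a-r\vartheta_a\|\le1$ for every $a$.
2. The first $N$ contexts are $J$ passes through the anchors followed by $J$ passes through the probes, and $|\xi_t|\le1$ for $t\le N$.
3. In rounds $N+1,\dots,n$, the trap appears at least $n/(2dK)$ times. For every context and every $j$, the noises at its first $j$ appearances in these rounds sum to at most $2r\sqrt j$ in absolute value.

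The second event has constant probability. The third has probability tending to one, by the law of large numbers and a union bound. The first has probability $n^{-\sum_a\|\vartheta_a\|^2_{\Sigma^{-1}}-o(1)}$. Since $E$ is invariant under $\Sigma$,
$$\mathbb P(\mathcal E)\ge n^{-(\beta^2+m\beta'^2)/\tau^2-Ch^2-o(1)}.\tag{17}$$

Fix parameters, contexts and noises in $\mathcal E$. Let $p_t$ be the probability that dTS takes the label in round $t$, given that it did so in all earlier rounds. The history is deterministic along this path, and dTS follows every label with probability $\prod_tp_t$.

**(III) Error decomposition.** Let $\eta_a=\sum_{i<t:A_i=a}X_i\xi_i$. A unit context $x$ used $j$ times with action $a$ satisfies $\|x\|_{\hat\Sigma_a}\le j^{-1/2}$. So $\|\eta_a\|_{\hat\Sigma_a}$ is bounded independently of $n$ for $t\le N$, and is at most $Cr$ for all $t\le n$.

Take any $\theta_a^\circ$ with $G_a\theta_a^\circ=G_a\theta_a$. Then
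$$\hat\theta_a-\theta_a^\circ=\hat\Sigma_a(\eta_a-\sigma_1^{-2}\theta_a^\circ).\tag{18}$$
By (2) and $\hat\Sigma_a\preceq\sigma_1^2I$, for every $x$,
$$|x^\top(\tilde\theta_a-\theta_a^\circ)|\le\|x\|_{\hat\Sigma_a}\Big(\|\eta_a\|_{\hat\Sigma_a}+\frac{\|\theta_a^\circ\|+\|\mu\|}{\sigma_1}+\|g_a\|\Big).\tag{19}$$
Each $\mathcal U_a$ is a basis of $E$. Hence, at any time after $j$ anchor passes,
$$\|u\|_{\hat\Sigma_a}\le C/\sqrt j\qquad\text{for all }a\text{ and all unit }u\in E.\tag{20}$$

**(IV) The anchor passes.** Let $\theta_a^\circ$ be the projection of $\theta_a$ on $E$. Then $\|\theta_a^\circ\|\le hr+1$, and (18) gives $\|\hat\theta_a\|\le Chr$ and $\|\bar B\|\le Chr$. By (S1), with probability at least a positive constant, $\|\mu\|\le Chr$ and all $\|g_a\|\le1$.

On this event, after $j$ passes, (19) and (20) bound the error of every sampled reward by $Chr/\sqrt j$. Choose $J_0$, independent of $h$, so that this is at most $\kappa hr$ for $j\ge J_0$, and take $J\ge J_0$. By (15), the label's true margin is at least $5\kappa hr-2$. So $p_t$ is bounded below by a positive constant in passes $J_0+1,\dots,J$.

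In the first $J_0$ passes, replace the condition $\|g_a\|\le1$ for the label $a$ by
$$X_t^\top\hat\Sigma_a^{1/2}g_a\ge C'hr .$$
All other terms in the sampled rewards (2) are at most $Chr$ in absolute value, so a large enough constant $C'$ forces the label. The left side is a centered Gaussian with variance at least $(\sigma_1^{-2}+dJ_0)^{-1}$. Thus $p_t\ge n^{-Ch^2-o(1)}$. There are at most $dKJ_0$ such rounds, a number independent of $h$. Therefore
$$\prod_{t\text{ in the anchor passes}}p_t\ge n^{-Ch^2-o(1)}.\tag{21}$$

**(V) Later anchors and probes.** In any later round, take $\theta_a^\circ=\theta_a$. By (18), $\|\bar B\|\le Cr$. By (S1) with $z=r$ and Gaussian concentration, with probability $1-o(1/n)$,
$$\|\mu\|\le Cr\quad\text{and}\quad\|g_a\|\le2r\ \text{ for all }a.\tag{22}$$
On this event, (19) gives $\|\tilde\theta_b\|\le Cr$ for all $b$.

Let $x$ be an anchor or a probe, and let $u$ be its component in $E$. By (19) and (20),
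$$|x^\top\tilde\theta_b-u^\top\theta_b|\le Cr/\sqrt J+C\delta hr\le2\kappa hr,$$
provided $\delta$ is small and $J$ is large in terms of $h$. By (15), dTS takes the label.

**(VI) The trap.** The trap appears only after round $N$. Every action $a\ge2$ has then been taken $J$ times on each vector of a fixed basis of $\mathbb R^d$. Action $1$ has been taken $J$ times on each vector of a basis of $E$, and never outside $E$. Thus
$$\hat\Sigma_1e_1=\sigma_1^2e_1,\qquad\|\hat\Sigma_1|_E\|\le\iota^2,\qquad\|\hat\Sigma_a\|\le\iota^2\quad(a\ge2),$$
where $\iota>0$ tends to zero as $J\to\infty$ with $\delta$ and $h$ fixed.

Let $\theta_1^\circ$ be the projection of $\theta_1$ on $E$, and let $\theta_a^\circ=\theta_a$ for $a\ge2$. Since $\eta_1\in E$, (18) gives $\hat\theta_1\in E$ and $\|\hat\theta_a-\theta_a^\circ\|\le C\iota r$ for all $a$. Hence
$$\big\|\bar G-\sigma_1^{-2}(KI-e_1e_1^\top)\big\|\le C\iota^2,\qquad\big\|\bar B-\sigma_1^{-2}m\beta're_1\big\|\le C(h+\iota)r .$$
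For small $h$ and $\iota$, (S2) applies. With probability $1-o(1/n)$, (22) holds and
$$e_1^\top\tilde\theta_1=e_1^\top\mu+\sigma_1e_1^\top g_1\le\beta_0r .$$

On this event, (19) shows that $\tilde\theta_a$ is within $C\iota r$ of $r\vartheta_a$ for $a\ge2$. It also shows that the projection of $\tilde\theta_1$ on $E$ is within $C\iota r$ of $rhu_1$. Consequently
$$x_*^\top(\tilde\theta_2-\tilde\theta_b)\ge5\kappa hr-C\iota r\quad(b\ge3),\qquad x_*^\top(\tilde\theta_2-\tilde\theta_1)\ge hy(\bar\beta-\beta_0)r-C\iota r .$$
Both bounds are positive for large $J$, so dTS takes action $2$.

**(VII) Conclusion.** After the anchor passes, $p_t\ge1-o(1/n)$ uniformly. With (21), dTS follows all labels with probability at least $n^{-Ch^2-o(1)}$ on $\mathcal E$. By (16), it then loses at least $1$ in each of at least $n/(2dK)$ rounds. Together with (17),
$$\mathcal{BR}(n)\ge n^{1-(\beta^2+m\beta'^2)/\tau^2-Ch^2-o(1)} .$$
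Taking $\beta$ close to $\beta_0$ and $h$ small proves the lemma. ∎

### C.3 Proof of Theorem 2

We verify (S1), and then (S2) with $\beta'=0$ and any $\beta_0>\sqrt v$. Lemma 8 then gives the theorem. In the range of (S2), we have $\|\bar B\|\le\zeta r$ and $\bar G\succeq I/v_1$, where
$$v_1=(m\sigma_1^{-2}-\zeta)^{-1}\longrightarrow\sigma_1^2/m\quad\text{as }\zeta\to0 .$$

**(I) Exact sampler.** Under $p$, the center is a Lipschitz function of a standard Gaussian vector. So $\mathbb E_pe^{\|\mu\|^2/k}\le2$ for some $k>0$. By Jensen's inequality, the normalizing constant of (3) satisfies $\mathcal Z\ge e^{-C(1+\|\bar B\|)}$. Using $\bar B^\top\mu\le\|\mu\|^2/(2k)+k\|\bar B\|^2/2$, we get
$$\mathbb E_{\mathcal M}\,e^{\|\mu\|^2/(2k)}\le2\mathcal Z^{-1}e^{k\|\bar B\|^2/2}.$$
Markov's inequality gives (S1).

In the range of (S2), bounding the integrand by its maximum gives, for $t\ge0$,
$$\mathbb E\,e^{t(e_1^\top\mu+\sigma_1g)}\le\mathcal Z^{-1}\exp\Big(\frac{v_1(t+\zeta r)^2+\sigma_1^2t^2}2\Big).$$
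Take $t=\beta_0r/v$. The Chernoff bound on the probability in (S2) is then $n^{-\beta_0^2/v+O(\zeta)+o(1)}$. This is $o(1/n)$ for small $\zeta$.

**(II) Closed-form sampler.** The recursion gives $\bar G_\ell\succeq0$, $\|\bar\Sigma_\ell\|\le\sigma_{\ell+1}^2$ and $\|\bar B_\ell\|\le\|\bar B\|$. By (4), $\mu$ is a $C$-Lipschitz function of $(\omega_\ell)_\ell$, and its norm at $\omega=0$ is at most $C(1+\|\bar B\|)$. Gaussian concentration gives (S1).

For (S2), put $v_{\ell+1}=v_\ell+\sigma_{\ell+1}^2$. Since $\bar G_{\ell+1}=(\sigma_{\ell+1}^2I+\bar G_\ell^{-1})^{-1}$, induction gives
$$\bar G_\ell\succeq I/v_\ell,\qquad\|\bar\Sigma_\ell\|\le\sigma_{\ell+1}^2\,v_\ell/v_{\ell+1}.$$
A perturbation of $\omega_\ell$ is multiplied by $\bar\Sigma_\ell^{1/2}$. It then passes through $f_\ell,\dots,f_1$ and through the matrices $\sigma_{i+1}^{-2}\bar\Sigma_i$ for $i<\ell$. The squared Lipschitz constant of $\mu$ in $\omega_\ell$ is therefore at most
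$$\Lambda^2\Big(\frac{v_1}{v_\ell}\Big)^2\frac{\sigma_{\ell+1}^2v_\ell}{v_{\ell+1}}=\Lambda^2v_1^2\Big(\frac1{v_\ell}-\frac1{v_{\ell+1}}\Big).$$
These terms sum to at most $\Lambda^2v_1$, at any depth. So $e_1^\top\mu+\sigma_1g$ is a function of a standard Gaussian vector with squared Lipschitz constant at most $\sigma_1^2+\Lambda^2v_1$. Its mean is at most $C(1+\zeta r)$. Gaussian concentration again gives $n^{-\beta_0^2/v+O(\zeta)+o(1)}$, which is $o(1/n)$ for small $\zeta$. ∎

### C.4 Proof of Theorem 1(b) and (c)

**Part (b).** Linear links are Lipschitz, so (S1) holds by Section C.3. By (3), the center has law $\mathcal N(\Gamma\bar B,\Gamma)$, where $\Gamma=\Omega(I+\bar G\Omega)^{-1}$ is continuous in $\bar G$.

At $\bar G=\sigma_1^{-2}(KI-e_1e_1^\top)$, we have $\Gamma e_1=\alpha\sigma_1^2e_1$, with $\alpha$ as in Section B.4. If also $\bar B=\sigma_1^{-2}m\beta're_1$, then
$$e_1^\top\mu+\sigma_1g\sim\mathcal N\big(m\alpha\beta'r,\ \sigma_1^2(1+\alpha)\big).$$
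Choose $\beta'=-\alpha\beta_0$. By continuity, (S2) holds for small $\zeta$ whenever
$$\beta_0(1+m\alpha^2)>\sigma_1\sqrt{1+\alpha}.$$
As $\beta_0$ decreases to this threshold, (13) gives
$$\frac{\beta_0^2+m\beta'^2}{\tau^2}\longrightarrow\frac{(1-\rho)(1+\alpha)}{1+m\alpha^2}=\frac1{\lambda_K}.$$
Lemma 8 proves (b).

**Part (c).** Given (a) and (b), it remains to exhibit regret of order $\sqrt n$. Let $X_t=e_1/\sqrt n$ for all $t$, and reveal $n$ independent rewards of every action in advance. This can only help an optimal agent. It is equivalent to observing each $e_1^\top\theta_a$ once with unit Gaussian noise. The best choice based on these observations falls short of $\max_ae_1^\top\theta_a$ by a positive constant in expectation, independent of $n$. Each round therefore costs $\Omega(1/\sqrt n)$. ∎

### C.5 Proof of Proposition 4

Here $e_1,e_2$ is the standard basis and all constants are universal. Let $x=(e_1+e_2)/\sqrt2$ and
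$$\Theta=\big\{\theta:\ \|\theta\|\le4\tau,\ \ e_2^\top(\theta_2-\theta_1)\ge\tau/4,\ \ x^\top(\theta_1-\theta_2)\ge\tau/4\big\}.$$
The set $\Theta/\tau$ is fixed and has nonempty interior, so its prior probability is a positive universal constant. Fix $\theta\in\Theta$.

In the first $\lfloor n/2\rfloor$ rounds, show $\pm e_2$ with independent uniform signs. Afterwards, show $x$. In the first phase, flipping the sign flips the action, so each action is taken with conditional probability $1/2$. With probability at least $0.9$, both are taken at least $n/8$ times.

Use the notation of Section B.1. Let $\theta^\circ$ be $\theta$ with $e_1^\top\theta_1$ replaced by $e_1^\top\theta_2$, and let $\phi=(-x,x)$. Then
$$\phi^\top\theta^\circ\ge\frac{\tau}{4\sqrt2},\qquad\|\phi\|_{S_t}\le\|\phi\|_Q=\sqrt2\,\sigma_1 .$$
As long as action $1$ has not been taken in the second phase, $G_t\theta^\circ=G_t\theta$. So (6) also holds with $\theta^\circ$ in place of $\theta$, and
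$$|\phi^\top(\tilde\theta_t-\theta^\circ)|\le\sqrt2\,\sigma_1\big(\|\eta_t\|_{S_t}+\|g_t\|+\|Q^{-1}\theta^\circ\|_{S_t}\big).\tag{23}$$
Only three feature vectors, up to sign, occur until then. A union bound over their signed noise sums and over the $g_t$ gives $\|\eta_t\|_{S_t}+\|g_t\|\le C\sqrt{\log n}$ throughout, with probability at least $0.9$.

Write $\theta^\circ=\theta^{(1)}+\theta^{(2)}$, where $\theta^{(j)}$ keeps coordinate $j$ of both actions. The vector $\theta^{(1)}$ is the same for both actions, so it lies in an eigenspace of $Q$ with eigenvalue at least $\tau^2$. Hence
$$\|Q^{-1}\theta^{(1)}\|_{S_t}\le\|\theta^{(1)}\|_{Q^{-1}}\le4 .$$
The vector $Q^{-1}\theta^{(2)}$ has norm at most $4\tau/\sigma_1^2$ and is supported on coordinates observed at least $n/8$ times. Hence
$$\|Q^{-1}\theta^{(2)}\|_{S_t}\le\sqrt{8/n}\;4\tau/\sigma_1^2 .$$

The right side of (23) is therefore at most $C\sigma_1\sqrt{\log n}+16\tau/(\sigma_1\sqrt n)$. In the stated range of $n$, this is less than $\tau/(4\sqrt2)$. By induction on the round, with probability at least $0.8$, dTS takes action $2$ throughout the second phase. Its expected regret is at least $0.8\cdot(n/2)\cdot(\tau/4)=\tau n/10$. ∎
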